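# The optimal linear rate for regularized least squares with quadratic growth and a unique minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of $F=f+h$, where $f$ is a convex quadratic with $L$-Lipschitz gradient, $h$ is convex, and $F$ has quadratic growth with parameter $\mu\le L$. When the minimizer is unique, we determine up to an absolute factor the smallest relative error that a deterministic black-box method can guarantee in high dimension with $n$ gradients. This error is $q_\kappa^{2n}$, where $\kappa=\mu/L$ and $q_\kappa$ is given by an explicit variational problem. As $\kappa\to0$,
$$q_\kappa^{2}=e^{-K_*\sqrt\kappa+O(\kappa)},\qquad K_*e^{\pi K_*/8}=4,\qquad K_*=1.898\ldots$$
The lower bound comes from least squares on a simplex. The upper bound comes from a new method using one gradient and one proximal step per iteration. Restarting this method attains the same rate, as the tolerance tends to zero, without knowledge of $\mu$. For arbitrary sets of minimizers we obtain the constant $4(\sqrt2-1)=1.656\ldots$ in place of $K_*$.

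**Key-words** Lower complexity bound, quadratic growth, regularized least squares, optimal method, restart.

## 1 Introduction

This article determines how fast a regularized least squares problem can be solved when it is only known to grow quadratically around its minimizer.

Let $F=f+h$ on $\mathbb R^N$, with $f$ convex and $\nabla f$ $L$-Lipschitz, and with $h$ proper, convex and lower semicontinuous. Write $X^*$ for the set of minimizers, assumed nonempty, and $F^*$ for the minimum. The growth condition is
$$\forall x\in\mathbb R^N,\qquad F(x)-F^*\ge\frac\mu2\,d(x,X^*)^2.\tag{1}$$
Under (1), accelerated methods have an error of order $e^{-K\sqrt\kappa\,n}$ after $n$ iterations, where $\kappa=\mu/L$. They are compared through the constant $K$, which we always take in the limit $\kappa\to0$.

Aujol, Dossal, Labarrière and Rondepierre [1] obtain $K=1/12$ without knowing $\mu$, by restarting FISTA. All their examples (least squares, LASSO and wavelet inpainting) have a quadratic $f$. How large can $K$ be for such problems?

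If $h=0$, the answer is the Chebyshev constant $K=4$. A regularizer changes the problem, because the growth of $F$ then need not come from the spectrum of $\nabla^2f$. For quadratic $f$, general $h$ and $\mu\le L$, we prove the following.

- In high dimension, no deterministic black-box method has a constant larger than $K_*=1.898\ldots$, even if it knows $\mu$ and is charged only for gradients.
- If the minimizer is unique, $K_*$ is attained. More precisely, our upper and lower bounds agree up to an absolute factor for every $\kappa$ and every $n$.
- Without uniqueness, $K=4(\sqrt2-1)$ is attained. We do not close the gap between this value and $K_*$.
- Both constants remain attainable when $\mu$ is unknown, in the limit of small tolerance.

Section 2 fixes the model and reviews known rates. Section 3 states the results and describes the algorithms. All proofs are in Section 4.

## 2 State of the art

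### 2.1 Framework

Throughout, $0<\mu\le L$ and $\kappa=\mu/L$.

**Definition 1.** *The class $\mathcal Q(L,\mu)$ consists of the functions $F=f+h$ such that:*

*i. $f$ is quadratic, with Hessian $Q$ satisfying $0\preceq Q\preceq LI$;*

*ii. $h$ is proper, convex and lower semicontinuous;*

*iii. $X^*\ne\emptyset$ and (1) holds.*

*The subclass with a unique minimizer is denoted $\mathcal Q_1(L,\mu)$.*

For instance, the LASSO restricted to an $\ell^1$ ball containing its solutions belongs to $\mathcal Q(L,\mu)$ for some $\mu>0$ [5].

**Definition 2.** *A black-box method receives $x_0$, $L$ and $\mu$. It evaluates $f$, $\nabla f$, $h$ or $\operatorname{prox}_{sh}$ at points, and with steps $s>0$, that are arbitrary deterministic functions of the previous answers. It then returns a point $\hat x$, chosen in the same way.*

No span condition is imposed. As in [1], we set
$$x^+=\operatorname{prox}_{h/L}\big(x-\tfrac1L\nabla f(x)\big),\qquad g(x)=x-x^+.$$
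For $M\succeq0$ we write $\|x\|_M^2=\langle Mx,x\rangle$.

### 2.2 Literature review

The upper bounds below allow a general smooth $f$, and we know of no better published constant under (1) for quadratic $f$ and general $h$.

With $\mu$ known, periodic restart of FISTA gives $K=1/e$ [10]. Heavy Ball schemes give $1/2$ for any set of minimizers [2] and $2-\sqrt2$ for a unique minimizer [3]. Wang and Peypouquet [15] reach $2(\sqrt2-1)$ for smooth $F$ with a unique minimizer. With $\mu$ unknown, the restart schemes of [13, 7, 1] correct a guess whenever the observed progress contradicts it. The largest constant for adaptive restart reported in the survey part of [2] is $1/(2\sqrt2)$.

The published lower bounds that we know of are inherited from strong convexity. Quadratics give $K\le4$ [11, 12]. The non-quadratic functions of Drori and Taylor [6] give $K\le2$, and Prox-ITEM [14] attains this rate for composite problems with strongly convex $f$. Since $K_*<2$, Theorem 1 below also sharpens this bound on the whole class studied in [1].

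| Result | Reference | Constant | Limitations |
|---|---|---|---|
| Automatic restart | [1] | $1/12$ | none |
| Periodic restart | [10] | $0.367\ldots$ | $\mu$ known |
| V-FISTA | [2] | $0.5$ | $\mu$ known |
| Heavy Ball variation | [3] | $0.585\ldots$ | $\mu$ known, unique minimizer |
| Rescaled inertial method | [15] | $0.828\ldots$ | $\mu$ known, unique minimizer, $F$ smooth |
| Geometric profile | Theorem 3, Corollary 1 | $1.656\ldots$ | $f$ quadratic |
| Cosine profile | Theorem 2, Corollary 1 | $1.898\ldots$ | $f$ quadratic, unique minimizer |
| Lower bound | Theorem 1 | $K\le1.898\ldots$ | deterministic methods, high dimension |

Table 1: Constants $K$ under the growth condition (1).

Several of our tools are borrowed. The tridiagonal chain and the resisting oracle are due to Nemirovski, Yudin and Nesterov [11, 12]. Jang, Das Gupta and Ryu [8] use a constraint whose projection reveals no new coordinate. The model in which proximal calls are free appears in [14]. Applying a long proximal step to an auxiliary sequence goes back to [4], and exponentially weighted sums of inequalities are used in [9].

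## 3 Contributions

### 3.1 The optimal rate

For $q\in(0,1)$, put
$$t=\frac{1-q}{1+q},\qquad \nu=\frac{(1-q)^2}{4q}=\frac{t^2}{1-t^2}.$$
A *profile* is a nonzero sequence $c=(c_i)_{i\in\mathbb Z}$ of nonnegative numbers with $\sum_ic_iq^{-|i|}<\infty$. Define
$$S_\pm=\sum_{i,j}c_ic_j\,q^{\pm|i-j|},\qquad \Phi(q,c)=\nu\,\frac{t^{-1}\sum_ic_i^2+S_-}{S_+},\qquad \Phi(q)=\inf_c\Phi(q,c).\tag{2}$$
By truncation, finitely supported profiles give the same infimum.

**Proposition 1.**

*(i) We have $\nu<\Phi(q)\le6\nu$. The infimum is attained by a profile with support $\{0,\dots,m-1\}$ such that $c_i=c_{m-1-i}$ and $q^{-(m-1)}<\Phi(q)/\nu$.*

*(ii) $\Phi$ is a decreasing bijection from $[1/3,1)$ onto $(0,1]$.*

*(iii) If $\Phi(q)=\sin^2(\theta/2)$ with $0<\theta<\pi$, the profile in (i) is proportional to $\cos\big((i-\frac{m-1}2)\theta\big)$ on its support. Moreover, both*
$$\frac\pi\theta\qquad\text{and}\qquad\frac{\log(\Phi(q)/\nu)}{\log(1/q)}$$
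*lie in $(m-1,m+1]$.*

*(iv) The number $q_\kappa=\Phi^{-1}(\kappa)$ satisfies $2\log(1/q_\kappa)=K_*\sqrt\kappa+O(\kappa)$, where $K_*e^{\pi K_*/8}=4$.*

We call the profile in (i) the *cosine profile*. For a given $\kappa<1$, (iii) leaves two candidates for $m$, so $q_\kappa$ is the smaller of the roots of two scalar equations $\Phi(q,c)=\kappa$.

**Theorem 1.** *Consider a black-box method that starts at $x_0\in\mathbb R^N$ and makes at most $J$ oracle calls, at most $n$ of them to $\nabla f$. If $N\ge J+n+2$, there is $F\in\mathcal Q_1(L,\mu)$ such that*
$$F(\hat x)-F^*\ \ge\ \tfrac38\,q_\kappa^{2n}\,\big(F(x_0)-F^*\big)>0.$$
*In this example $f$ is a least squares function up to an additive constant, and $h$ is the indicator of a simplex containing $x_0$.*

The matching method is Algorithm 1, described in Section 3.2.

**Theorem 2.** *Let $F\in\mathcal Q_1(L,\mu)$, $x_0\in\operatorname{dom}h$ and $q\in[q_\kappa,1)$. After $n$ gradients and $n$ proximal steps, Algorithm 1 with the cosine profile returns $\bar x_n$ such that*
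$$F(\bar x_n)-F^*\ \le\ 500\,q^{2n}\,\big(F(x_0)-F^*\big).\tag{3}$$

The optimal relative error on $\mathcal Q_1(L,\mu)$ therefore lies between $\frac38q_\kappa^{2n}$ and $500\,q_\kappa^{2n}$. We have not tried to optimize these two factors.

To remove the uniqueness assumption, we use the *geometric profile* $c_i=q^{(1+\sqrt2)i}$, $i\ge0$. Denote its quotient (2) by $\tilde\Phi(q)$.

**Theorem 3.** *The function $\tilde\Phi$ is decreasing, and the equation $\tilde\Phi(q)=\kappa$ has a solution $\tilde q_\kappa\in[q_\kappa,1)$ with*
$$2\log(1/\tilde q_\kappa)=4(\sqrt2-1)\sqrt\kappa+O(\kappa).$$
*For every $F\in\mathcal Q(L,\mu)$, $x_0\in\operatorname{dom}h$ and $q\in[\tilde q_\kappa,1)$, Algorithm 1 with the geometric profile satisfies (3).*

**Remark 1.** The best constant on $\mathcal Q(L,\mu)$ is thus between $1.656$ and $1.899$. We do not know whether it equals $K_*$. Theorem 1 makes no claim about randomized methods or about a fixed regularizer such as the $\ell^1$ norm.

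### 3.2 Structure of the algorithm

Take a profile supported in $\{0,1,2,\dots\}$, scaled so that the weights $a_d=c_dq^d$ sum to one. Set
$$\lambda=\Phi(q,c),\qquad\alpha=\sum_dc_dq^{-d},\qquad b_d=\frac{q^d}\alpha\sum_ic_ic_{i+d},\qquad B=\frac{b_0}2+\sum_{d\ge1}b_d,$$
$$\gamma_1=\frac{\lambda B}t,\qquad\gamma_2=\gamma_1-\frac{b_0}2,\qquad\frac1\tau=\gamma_1-\frac{\lambda b_0}2.$$
The step $\tau$ is positive because $B\ge b_0/2$ and $t<1$.

> **Algorithm 1**
>
> **Require:** $x_0\in\operatorname{dom}h$, $q$, $c$, $n$.
>
> Set $z_k=u_k=v_k=x_k=\bar x_k=x_0$ for all $k\le0$.
>
> **For** $k=1,\dots,n$:
> $$\begin{aligned}
> w_k&=\textstyle\sum_{d\ge1}b_dz_{k-d},\\
> y_k&=w_k+(1-t)\gamma_1u_{k-1}+\tfrac{1-t}t\gamma_2v_{k-1},\\
> z_k&=\operatorname{prox}_{\tau h/L}\Big(\tau\big[\lambda w_k+(1-t)\gamma_1u_{k-1}-\tfrac1L\nabla f(y_k)\big]\Big),\\
> u_k&=(1+q)z_k-qu_{k-1},\qquad v_k=(1-q)z_k+qv_{k-1},\\
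> x_k&=\textstyle\sum_{d\ge0}a_dz_{k-d},\qquad\bar x_k=(1-q^4)x_k+q^4\bar x_{k-1}.
> \end{aligned}$$
> **Return** $\bar x_n$.

The sequences play the following roles.

- The $z_k$ are the outputs of the proximal steps.
- The moving averages $x_k$ are the only points at which the analysis uses (1).
- The term $w_k$ is built from the autocorrelation of $c$. It produces exactly the cross terms that appear when those growth inequalities are summed.
- The sequences $u_k$ and $v_k$ carry the energy, in the seminorms of $LI-Q$ and $Q$.

With the cosine profile the method stores about $\pi/(2\sqrt\lambda)$ past iterates. With the geometric profile, $w_k$ is a multiple of $x_{k-1}$ and a fixed number of vectors suffices.

### 3.3 Restart without the growth parameter

The next scheme uses the exit condition of [1]. As there, the estimate of the growth parameter, here $L\Phi(q)$, only decreases. The test on $g$ follows [13, 7], and $F$ is never evaluated.

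> **Algorithm 2**
>
> **Require:** $r_0$, $L$, $\varepsilon>0$.
>
> Set $r=r_0$, $q=1/3$, $\ell=\max\{1,\log(\|g(r_0)\|^2/\varepsilon^2)\}$ and $\eta=\ell^{-1/4}$.
>
> **While** $\|g(r)\|>\varepsilon$:
> 1. Let $n$ be the least positive integer with $2000\,q^{2n}\le e^{-\sqrt\ell}\,\Phi(q)$.
> 2. Obtain $r'$ by $n$ iterations of Algorithm 1 from $r^+$, with the cosine profile of $q$.
> 3. If $\|g(r')\|^2\le e^{-\sqrt\ell}\|g(r)\|^2$, replace $r$ by $r'$. Otherwise replace $q$ by $q^{1/(1+\eta)}$.
>
> **Return** $r$.

**Corollary 1.** *On $\mathcal Q_1(L,\mu)$, Algorithm 2 stops after at most*
$$\frac{\ell}{2\log(1/q_\kappa)}+O(\ell^{3/4})$$
*gradients and as many proximal steps. Conversely, in sufficiently high dimension, a black-box method guaranteeing $\|g(r)\|^2\le e^{-\ell}\|g(r_0)\|^2$ on this class needs*
$$\frac{\ell}{2\log(1/q_\kappa)}-O(1)$$
*gradients. With $\tilde\Phi$ and the geometric profile, the upper bound holds on $\mathcal Q(L,\mu)$ with $\tilde q_\kappa$ in place of $q_\kappa$. The implied constants depend only on $\kappa$.*

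For small $\kappa$, the leading term is about $0.527\sqrt{L/\mu}\;\ell$ with a unique minimizer and $0.604\sqrt{L/\mu}\;\ell$ in general. The corresponding term in [1, Theorem 1], which also covers non-quadratic $f$, is about $11.5\sqrt{L/\mu}\;\ell$.

## 4 Proofs

### 4.1 Sketch of proof

The two bounds match because the quotient (2) arises in both.

1. In the hard example, the feasible points are convex combinations of truncations of the solution. Their weights define a profile, and the growth condition reduces to $\Phi(q,c)\ge\kappa$ for *every* profile.
2. In the algorithm, the energy loses a factor $q^2$ per step, up to a remainder. The weighted sum of the remainders is nonnegative as soon as $\Phi(q,c)\le\kappa$ for the *one* profile in use.
3. The optimality conditions for (2) form a three-term recurrence, which yields $K_*$.

In Sections 4.2–4.4 and 4.7 we divide $F$ by $L$, so that $L=1$ and $\mu=\kappa$.

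### 4.2 Proof of Theorem 1

Let $q=q_\kappa$, and translate so that $x_0=0$.

**The example.** We first work in $\ell^2(\{0,1,\dots\})$. Let $V_j$ be the span of the first $j$ coordinate vectors, with $V_0=\{0\}$, and let $P_j$ be the orthogonal projection onto $V_j$. Let $p=(q^i)_{i\ge0}$. Writing $e=p-x$, define
$$f(x)=\frac18\sum_{i\ge0}(e_{i+1}-e_i)^2+\nu\sum_{i\ge0}q^ie_i+\frac{5t}8\,e_0,\qquad \mathcal C=\operatorname{conv}\{P_0p,\dots,P_np,\,p\}.$$
The Hessian of $f$ is positive definite with norm at most $1$, and $f(p)=0$.

Since $q+q^{-1}-2=4\nu$, the $i$-th coordinate of $\nabla f(x)$ equals $\frac14(2x_i-x_{i-1}-x_{i+1})$ for $i\ge1$. For $j\le n$ we have $P_j\mathcal C\subset\mathcal C$, and $P_j$ does not increase the distance to any point of $V_j$. Hence, with $\Pi_{\mathcal C}$ the projection onto $\mathcal C$,
$$\nabla f(V_j)\subset V_{j+1},\qquad\Pi_{\mathcal C}(V_j)\subset V_j\qquad(j\le n).\tag{4}$$

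**Growth.** Let $x\in\mathcal C$ with $x\neq p$. Then $q^{-i}e_i$ is nondecreasing, takes values in $[0,1]$, and is constant for $i\ge n$. Extend $e$ to $\mathbb Z$ by $e_{-i}=q^{3i}e_0$ for $i\ge1$. This preserves the monotonicity of $q^{-i}e_i$.

The inequality $\tanh3s\le3\tanh s$ for $s\ge0$ gives $\frac{1-q^3}{1+q^3}\le3t$. Since $0\le e_0\le1$,
$$\frac18\sum_{i<0}(e_{i+1}-e_i)^2+\nu\sum_{i<0}q^ie_i=\frac{e_0^2}8\,\frac{1-q^3}{1+q^3}+\frac{qt}4e_0\le\frac{5t}8e_0.$$
Therefore, with all sums now over $\mathbb Z$,
$$2f(x)\ge\frac14\sum_i(e_{i+1}-e_i)^2+2\nu\sum_iq^ie_i.\tag{5}$$

Set $c_j=e_j-qe_{j-1}$. By monotonicity $c$ is a profile, and by telescoping $\sum_jc_jq^{-j}\le1$. From this definition and its inverse $e_i=\sum_{j\le i}q^{i-j}c_j$ we obtain
$$\sum_ie_i^2=\frac{S_+}{1-q^2},\qquad\frac14\sum_i(e_{i+1}-e_i)^2=\frac1{4q}\sum_jc_j^2-\nu\sum_ie_i^2,$$
$$2(1-q^2)\sum_iq^ie_i=2\sum_jc_jq^j\ge2\sum_{i,j}c_ic_jq^{j-i}=S_++S_-.$$
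Insert these in (5) and use $\frac1{4q}=\frac{\nu}{t(1-q^2)}$:
$$2f(x)\ge\frac{\nu}{1-q^2}\Big(\frac1t\sum_jc_j^2+S_-\Big)=\Phi(q,c)\sum_ie_i^2\ge\kappa\|x-p\|^2.$$
Thus $p$ is the unique minimizer of $f$ on $\mathcal C$, and (1) holds.

**The error on $V_n$.** If $x\in\mathcal C\cap V_n$, then $e_i=q^i$ for $i\ge n$, and all terms of $f(x)$ are nonnegative. So
$$f(x)\ge\Big(\frac t8+\frac t{4q}\Big)q^{2n},\qquad f(0)=\frac t8+\frac t{4q}+\frac{5t}8,$$
which gives
$$f(x)\ge\frac{q+2}{6q+2}\,q^{2n}f(0)\ge\frac38\,q^{2n}f(0).\tag{6}$$

**Arbitrary methods.** The space $W=V_n+\mathbb Rp$ contains $\mathcal C$ and has dimension $n+1$. Complete the first $n$ coordinate vectors to an orthonormal basis $\epsilon_0,\dots,\epsilon_n$ of $W$. For a linear isometry $U:W\to\mathbb R^N$, let $f_U=f\circ U^*$ and let $h_U$ be the indicator of $U\mathcal C$. Then $f_U+h_U\in\mathcal Q_1(1,\kappa)$. As $f$ is strictly convex on $W$, $f_U$ is a least squares function up to a constant.

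We choose $U$ while the method runs. Just before answering gradient call number $j+1$, choose the unit vector $U\epsilon_j$ orthogonal to the columns already chosen and to all points queried so far, including the current one. At the end, choose the remaining columns orthogonal to all queries and to $\hat x$. This is possible because $N\ge J+n+2$.

A point $y$ queried after exactly $j$ completed gradient calls then satisfies $U^*y\in V_j$, and $U^*y$ is determined by the first $j$ columns. The possible answers are:

- the value $f(U^*y)$;
- the value $h_U(y)$, which is zero exactly when $U^*y\in\mathcal C$ and $\|U^*y\|=\|y\|$;
- the proximal point $U\Pi_{\mathcal C}(U^*y)$;
- if $j<n$, the gradient $U\nabla f(U^*y)$.

By (4), each answer involves only columns already chosen. All answers are therefore consistent with the final $U$. Finally $U^*\hat x\in V_n$, so either $h_U(\hat x)=+\infty$ or (6) applies. ∎

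### 4.3 Proof of Theorem 2

We begin with facts valid for any profile in Algorithm 1 and any $F\in\mathcal Q(1,\kappa)$.

The normalization of $c$ gives $2\alpha=2\sum_{i,j}c_ic_jq^{i-j}=S_++S_-$. By definition, $2\alpha B=S_+$ and $\alpha b_0=\sum_ic_i^2$. Hence $B\le1/2$, and (2) reads $\lambda B=\nu\big(1-B+\frac{b_0}{2t}\big)$. As $\nu=t^2/(1-t^2)$, this is equivalent to
$$\gamma_2=t(1-B+\lambda B).$$
In particular $\gamma_1\ge\gamma_2\ge t/2$. It also follows that
$$\sum_{d\ge1}b_d+(1-t)\gamma_1+\tfrac{1-t}t\gamma_2=1,\qquad\lambda\sum_{d\ge1}b_d+(1-t)\gamma_1=\frac1\tau.\tag{7}$$

By (7), the algorithm commutes with translations. It is also unchanged when an affine function is moved from $f$ to $h$. We may therefore assume that
$$0\in X^*,\qquad f(x)=\tfrac12\|x\|_Q^2,\qquad h\ge h(0)=0.$$
Then $F^*=0$, and every $p\in X^*$ satisfies $Qp=0$ and $h(p)=0$. Put $\Delta=F(x_0)$ and $\mathcal E=2\Delta/(1-q^2)$. For $p\in X^*$ and $k\in\mathbb Z$, define
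$$E_k(p)=\frac{\gamma_1}{(1+q)^2}\|u_k-p\|_{I-Q}^2+\frac{\gamma_2}{(1-q)^2}\|v_k\|_Q^2,$$
$$T_k(p)=\Big\langle(Q-\lambda I)\Big(\frac{b_0}2(z_k-p)+\sum_{d\ge1}b_d(z_{k-d}-p)\Big),\ z_k-p\Big\rangle.$$
The following lemma is proved in Section 4.7.

**Lemma 1.** *For all $p\in X^*$ and $k\in\mathbb Z$,*
$$E_k(p)-q^2E_{k-1}(p)+h(z_k)+T_k(p)\le2\Delta\,\mathbf 1_{k\le0}.$$

Now let $X^*=\{0\}$ and drop $p$ from the notation. With the cosine profile, Proposition 1 gives
$$\lambda=\Phi(q)\le\kappa,\qquad\lambda\le6\nu,\qquad\alpha=q^{-(m-1)}\le6,\qquad q\ge1/3.$$

Fix $n\in\mathbb Z$. Multiply Lemma 1 by $q^{-2k}$ and sum over $k\le n$. The series converge because all sequences are constant for $k\le0$. We get
$$q^{-2n}E_n+\sum_{k\le n}q^{-2k}\big(h(z_k)+T_k\big)\le\mathcal E.\tag{8}$$

To control the sum, continue the sequence by the minimizer. Set $z'_k=z_k$ for $k\le n$ and $z'_k=0$ for $k>n$, and let $x'_k=\sum_da_dz'_{k-d}$. Convexity of $h$ gives
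$$\sum_{k\in\mathbb Z}q^{-2k}h(x'_k)\le\alpha\sum_{k\le n}q^{-2k}h(z_k).$$
Moreover $q^{-k}x'_k=\sum_dc_d\,q^{-(k-d)}z'_{k-d}$. Expanding the quadratic form and using the definition of $b_d$,
$$\frac12\sum_{k\in\mathbb Z}q^{-2k}\langle(Q-\lambda I)x'_k,x'_k\rangle=\alpha\sum_{k\le n}q^{-2k}T_k.$$
Thus (8) implies
$$q^{-2n}E_n+\frac1\alpha\sum_{k\in\mathbb Z}q^{-2k}\Big(F(x'_k)-\frac\lambda2\|x'_k\|^2\Big)\le\mathcal E.$$
Each term of the sum is nonnegative by (1), since $X^*=\{0\}$, and $x'_k=x_k$ for $k\le n$. Consequently, for every $n\in\mathbb Z$,
$$E_n\le\mathcal Eq^{2n},\qquad\sum_{k\le n}q^{-2k}\Big(F(x_k)-\frac\lambda2\|x_k\|^2\Big)\le\alpha\mathcal E.\tag{9}$$

The updates of $u$ and $v$ give
$$z_k=\frac{u_k+qu_{k-1}}{1+q}=\frac{v_k-qv_{k-1}}{1-q}.\tag{10}$$
Hence
$$\gamma_2\|z_k\|^2\le\gamma_1\|z_k\|_{I-Q}^2+\gamma_2\|z_k\|_Q^2\le2(E_k+q^2E_{k-1})\le4\mathcal Eq^{2k}.$$
By convexity, $\|x_k\|^2\le4\alpha\mathcal Eq^{2k}/\gamma_2$. Since $\gamma_2(1-q^2)\ge2q\nu$,
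$$\frac\lambda2\|x_k\|^2\le\frac{2\alpha\lambda}{q\nu}\,\Delta q^{2k}\le216\,\Delta q^{2k}.$$

Finally, $\bar x_n$ is the convex combination $(1-q^4)\sum_{k\le n}q^{4(n-k)}x_k$. Using (9) with $q^{4(n-k)}\le q^{2(n-k)}$, and then the last estimate,
$$F(\bar x_n)\le(1-q^4)\Big(\alpha\mathcal E+\frac{216\,\Delta}{1-q^2}\Big)q^{2n}\le456\,\Delta q^{2n}.\qquad∎$$

### 4.4 Proof of Theorem 3

**The rate.** For $c_i=\varrho^i$, $i\ge0$, with $0<\varrho<q$, summing geometric series in (2) gives
$$\Phi(q,c)=\nu\Big(\frac{1+q}{1-q}+\frac{q+\varrho}{q-\varrho}\Big)\frac{1-q\varrho}{1+q\varrho}.\tag{11}$$
With $q=e^{-2s}$ and $\varrho=q^{1+\sqrt2}$, this becomes
$$\tilde\Phi(q)=\sinh s\cdot\frac{\sinh((1+\sqrt2)s)}{\sinh(\sqrt2s)}\cdot\tanh((2+\sqrt2)s)=(1+\sqrt2)^2s^2+O(s^4).$$
Each of the three factors increases with $s$, and $\tilde\Phi\ge\Phi$. The claims on $\tilde q_\kappa$ follow, and $q\ge\tilde q_\kappa$ implies $\lambda\le\kappa$ and $q\ge1/3$.

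**Notation.** Keep the normalization of Section 4.3. Put
$$\beta=q^{2+\sqrt2},\qquad\chi=\frac{q^2-\beta}{q^2-\beta^2}\in(0,1).$$
Then $a_d=(1-\beta)\beta^d$, $b_d=\chi a_d$ and $B=\chi(1+\beta)/2$. In particular,
$$z_k=\frac{x_k-\beta x_{k-1}}{1-\beta},\qquad\frac{b_0}2z_k+\sum_{d\ge1}b_dz_{k-d}=\frac\chi2(x_k+\beta x_{k-1}).$$
Define
$$H_k=\sum_da_dh(z_{k-d}),\qquad G_k(p)=\frac12\|x_k\|_Q^2-\frac\lambda2\|x_k-p\|^2,\qquad G_k=\max_{p\in X^*}G_k(p).$$
Since $H_k\ge h(x_k)$, condition (1) gives $H_k+G_k\ge0$. Lemma 1 takes the form
$$E_k(p)+\frac{H_k+\chi G_k(p)}{1-\beta}\le q^2E_{k-1}(p)+\frac{\beta H_{k-1}+\chi\beta^2G_{k-1}(p)}{1-\beta}+2\Delta\mathbf 1_{k\le0}.\tag{12}$$

**Moving the reference point.** Let $\xi_k=\sum_da_du_{k-d}$, and let $p_k$ be the projection of $\xi_k$ onto $X^*$. By (10),
$$x_k=\frac{\xi_k+q\xi_{k-1}}{1+q},\qquad u_k=\frac{\xi_k-\beta\xi_{k-1}}{1-\beta}.$$
Put $\zeta=\|\xi_k-p_{k-1}\|^2-\|\xi_k-p_k\|^2\ge0$.

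The affine function $y\mapsto\|y-p_{k-1}\|^2-\|y-p_k\|^2$ equals $\zeta$ at $\xi_k$ and is nonpositive at $\xi_{k-1}$. At $u_k$ it is therefore at least $\zeta/(1-\beta)$. Since $Qp_k=Qp_{k-1}=0$,
$$E_k(p_{k-1})\ge E_k(p_k)+\frac{\gamma_1\zeta}{(1+q)^2(1-\beta)}.$$

The function $y\mapsto\|y-p_{k-1}\|^2-d(y,X^*)^2$ is convex, as a supremum of affine functions. It equals $\zeta$ at $\xi_k$ and $0$ at $\xi_{k-1}$. Evaluating it at $x_k$ gives
$$G_k(p_{k-1})\ge G_k-\frac{\lambda\zeta}{2(1+q)}.$$

In the left side of (12), the gain in the first estimate covers the loss in the second, because
$$\frac{\gamma_1}{1+q}=\frac{\lambda\chi(1+\beta)}{2(1-q)}\ge\frac{\lambda\chi}2.$$
So at $p=p_{k-1}$ that side is at least
$$\mathcal V_k:=E_k(p_k)+\frac{H_k+\chi G_k}{1-\beta}.$$
On the right side of (12), use $G_{k-1}(p)\le G_{k-1}$ and $\chi(q^2-\beta^2)=q^2-\beta$. This yields
$$\mathcal V_k\le q^2\mathcal V_{k-1}-\frac{q^2-\beta}{1-\beta}(H_{k-1}+G_{k-1})+2\Delta\mathbf 1_{k\le0}.$$
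Hence $\mathcal V_k\le\mathcal Eq^{2k}$ for all $k\in\mathbb Z$.

**Function values.** From $H_k+G_k\ge0$ we get $\mathcal V_k\ge E_k(p_k)+\frac{\beta}{q^2-\beta^2}H_k$. Using $q\ge1/3$, $\gamma_2\ge t/2$, and $1-y^r\le r(1-y)$ for $r\ge1$ and $y\in[0,1]$, we find
$$H_k\le2q^{-\sqrt2}\,\frac{1-q^{2+2\sqrt2}}{1-q^2}\,\Delta q^{2k}\le23\,\Delta q^{2k},\qquad\|v_k\|_Q^2\le\frac{2t}{\gamma_2}\Delta q^{2k}\le4\Delta q^{2k}.$$
By (10),
$$x_k=\frac{1-\beta}{1-q}\Big(v_k-(q-\beta)\sum_{d\ge1}\beta^{d-1}v_{k-d}\Big),$$
so $\|x_k\|_Q\le4(2+\sqrt2)\sqrt\Delta\,q^k$. Therefore
$$F(x_k)\le H_k+\tfrac12\|x_k\|_Q^2\le117\,\Delta q^{2k}.$$
Averaging as in Section 4.3 gives $F(\bar x_n)\le234\,\Delta q^{2n}$. ∎

### 4.5 Proof of Corollary 1

We use two inequalities:
$$\frac L2\|g(x)\|^2\le F(x)-F^*,\qquad F(x^+)-F^*\le\frac{2L}\kappa\|g(x)\|^2.\tag{13}$$
The first is the usual decrease estimate for a Forward-Backward step. For the second, which is [1, Lemma 1], note that $(LI-Q)g(x)\in\partial F(x^+)$. Hence $F(x^+)-F^*\le L\|g(x)\|\,d(x^+,X^*)$, and (1) gives the claim.

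**Upper bound.** If $q\ge q_\kappa$, Theorem 2 and (13) give
$$\|g(r')\|^2\le\frac{2000}\kappa\,q^{2n}\|g(r)\|^2\le e^{-\sqrt\ell}\|g(r)\|^2.$$
The test can therefore fail only when $q<q_\kappa$. Set $\sigma=\log(1/q_\kappa)\le\log3$. Then $\log(1/q)\ge\sigma/(1+\eta)$ throughout, and the number of failures is at most
$$1+\frac{\log(\sigma^{-1}\log3)}{\log(1+\eta)}=O(\ell^{1/4}).$$
The number of successes is at most $\lceil\sqrt\ell\,\rceil$. Since $\Phi(q)\ge\Phi(\sqrt{q_\kappa})$, each pass through the loop costs
$$n+1\le\frac{(1+\eta)\sqrt\ell}{2\sigma}+O(1)$$
gradients and proximal steps. Multiplying gives the bound. The same argument, with Theorem 3, treats $\mathcal Q(L,\mu)$.

**Lower bound.** Append one Forward-Backward step to a method that uses $n$ gradients. Theorem 1 and (13) give $\frac38q_\kappa^{2(n+1)}\le\frac4\kappa e^{-\ell}$, that is, $n\ge\ell/(2\sigma)-O(1)$. ∎

### 4.6 Proof of Proposition 1

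**(i)** Let $\Lambda$ be the minimum of $\Phi(q,c)/\nu$ over the profiles supported in $M$ consecutive integers. It is attained, by homogeneity, translation invariance and compactness. We have $\Lambda>1$ because $S_-\ge S_+$, and a one-point profile gives $\Lambda\le1+1/t$.

The support of a minimizer $c$ has no gap, since closing a gap preserves $\sum_ic_i^2$, decreases $S_-$ and increases $S_+$. Translate the support to $I=\{0,\dots,m-1\}$, and set
$$\psi_j=\sum_ic_i\big(\Lambda q^{|j-i|}-q^{-|j-i|}\big),\qquad j\in\mathbb Z.$$
The quadratic form $t^{-1}\sum_ic_i^2+S_--\Lambda S_+$ is nonnegative on the competing profiles and vanishes at $c$. Its gradient at $c$ has entries $2(c_j/t-\psi_j)$. Thus
$$c_j=t\psi_j\qquad(j\in I).\tag{14}$$

This linear system is invariant under reversal of $I$, and the form vanishes at each of its solutions. Adding to $c$ its reversal, we may assume that $c$ is symmetric. Then $\sum_ic_iq^{-i}=q^{-(m-1)}\sum_ic_iq^i$, and so
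$$\psi_j=\big(\Lambda q^{-j}-q^{j-m+1}\big)\sum_ic_iq^i\qquad(j\le0).\tag{15}$$
As $\psi_0>0$, we obtain
$$q^{-(m-1)}<\Lambda\le1+1/t.\tag{16}$$

This bounds $m$ independently of $M$. For large $M$, therefore, $c$ is a global minimizer and $\Lambda=\Phi(q)/\nu$. Finally, (11) with $\varrho=q^2$ gives
$$\Phi(q)\le\frac{2\nu}t\,\frac{1-q^3}{1+q^3}\le6\nu.$$

**(ii)** For a fixed finitely supported $c$, the quantities $\nu/t$ and $\nu S_-$ strictly decrease with $q$, and $S_+$ does not decrease. Since the infimum is attained, $\Phi$ is strictly decreasing.

By (16), $\Phi$ is locally a minimum over a fixed compact set of normalized profiles, so it is continuous. It tends to $0$ as $q\to1$, because $\Phi\le6\nu$. At $q=1/3$, (16) forces $m=1$, which gives $\Phi(1/3)=1$.

**(iii)** Global optimality gives $\psi_j\le0$ for $j\notin I$. Taking $j=-1$ in (15) yields $\Lambda\le q^{-(m+1)}$. With (16), this shows that
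$$m-1<\frac{\log\Lambda}{\log(1/q)}\le m+1.$$

The definition of $\psi$ gives, for all $j$,
$$\psi_{j+1}+\psi_{j-1}-(q+q^{-1})\psi_j=-(\Lambda+1)(q^{-1}-q)\,c_j.$$
Now use (14), $q+q^{-1}=2+4\nu$ and $(q^{-1}-q)t=4\nu$. For $j\in I$,
$$\psi_{j+1}+\psi_{j-1}=(2-4\Phi(q))\psi_j=2\cos\theta\;\psi_j.$$
By symmetry, $\psi_j=R\cos\big((j-\frac{m-1}2)\theta\big)$ for $-1\le j\le m$. The value at a central index shows that $R>0$.

Moving right from the centre, the argument grows in steps of $\theta<\pi$. The cosine therefore first becomes nonpositive at the first argument that is at least $\pi/2$. Since $\psi>0$ on $I$ and $\psi_m\le0$, this happens at $j=m$. Hence $(m-1)\theta<\pi\le(m+1)\theta$.

**(iv)** Let $\sigma=\log(1/q_\kappa)$, so that $\nu=\sinh^2(\sigma/2)$, and let $\omega=\sqrt{\kappa/\nu}\in(1,\sqrt6\,]$. Then $\sigma=O(\sqrt\kappa)$ and $\theta=\omega\sigma+O(\sigma^3)$. By (iii), $|\pi/\theta-2\sigma^{-1}\log\omega|<2$, whence
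$$\frac\pi\omega-2\log\omega=O(\sigma).$$
On $[1,\sqrt6\,]$ the left side has a negative derivative bounded away from zero, and it vanishes at $\omega_*=2.107\ldots$ Thus $\omega=\omega_*+O(\sigma)$, and
$$2\sigma=\frac4{\omega_*}\sqrt\kappa+O(\kappa).$$
For $K_*=4/\omega_*$, the equation $\pi/\omega_*=2\log\omega_*$ reads $K_*e^{\pi K_*/8}=4$. ∎

### 4.7 Proof of Lemma 1

For $k\ge1$, the proximal step provides $s_k\in\partial h(z_k)$ with
$$s_k+\frac{z_k}\tau-\lambda w_k-(1-t)\gamma_1u_{k-1}+Qy_k=0.$$
For $k\le0$, define $w_k$ and $y_k$ by the same formulas. By (7), the relation then holds with $s_k=-Qx_0$. Again by (7), and since $Qp=0$, it is unchanged when $p$ is subtracted from all the $z_j$, $u_j$ and $v_j$. We may thus take $p=0$.

We have $\gamma_1=\gamma_2+b_0/2$, and
$$z_k-(1-t)u_{k-1}=\frac{u_k-qu_{k-1}}{1+q},\qquad z_k+\frac{1-t}tv_{k-1}=\frac{v_k+qv_{k-1}}{1-q}.$$
The relation can therefore be written
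$$s_k+(Q-\lambda I)\Big(\frac{b_0}2z_k+w_k\Big)+\gamma_1(I-Q)\frac{u_k-qu_{k-1}}{1+q}+\gamma_2Q\,\frac{v_k+qv_{k-1}}{1-q}=0.$$
Take the inner product with $z_k$, using the two expressions in (10) for the last two terms:
$$\langle s_k,z_k\rangle+T_k+E_k-q^2E_{k-1}=0.$$
For $k\ge1$, convexity gives $\langle s_k,z_k\rangle\ge h(z_k)$. For $k\le0$, we have $\langle s_k,z_k\rangle=-\|x_0\|_Q^2\ge h(x_0)-2\Delta$. ∎
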